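\documentclass{article}
\usepackage{fullpage,times}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\scO}{\mathcal{O}}
\DeclareMathOperator*{\argmin}{argmin}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{cor}{Corollary}

\title{A Short Analysis of Variance-Reduced and Projection-Free Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The STORC algorithm of Hazan and Luo minimizes a smooth convex finite sum using
variance-reduced gradients and linear optimization over the domain. Its
convergence proof establishes a separate rate for the points at which gradients
are sampled, by a nested induction with a different argument for each of three
cases. We prove the theorem, with the same algorithm, parameters and conclusion,
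by one telescoping sum per epoch. The sampling points need no analysis, because
their contribution to the variance cancels against the slack in a convexity
inequality. The proof also permits smaller mini-batches. The number of stochastic
gradients needed for error $\epsilon$ drops from $\scO(\frac{1}{\epsilon^{1.5}})$
to $\scO(\frac1\epsilon)$ for smooth objectives, and from
$\scO(\mu^2\ln\frac1\epsilon)$ to $\scO(\mu\ln\frac1\epsilon)$ for objectives with
condition number $\mu$. The latter answers a question of Hazan and Luo.
\end{abstract}

\section{Introduction}

This paper concerns the constrained finite-sum problem
\[ \min_{w\in\Omega} f(w), \qquad f=\frac1n\sum_{i=1}^n f_i , \]
when $n$ is large and minimizing a linear function over $\Omega$ is far cheaper
than projecting onto it. \citet{HL16} designed two algorithms for this regime:
SVRF, a variance-reduced Frank-Wolfe method, and STORC, an accelerated method
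built on conditional gradient sliding \citep{LZ16}. Their main result (their
Theorem~2) is an error bound for STORC that halves with every epoch. It covers
three cases: the gradient vanishes at the optimum, $f$ is Lipschitz, or $f$ is
strongly convex.

Most of their proof deals with one obstacle. They bound the variance of a gradient
estimate by the suboptimality of the point where it is sampled. An accelerated
method, however, samples along one sequence $z_k$ and guarantees progress along
another sequence $y_k$. A convergence rate for $z_k$ must therefore be proved
together with the rate for $y_k$, and each of the three cases requires its own
argument. This leads us to ask: \emph{can STORC be analyzed without knowing
anything about the quality of $z_k$?}

It can. We bound the contribution of $z_k$ to the variance by a different
quantity, namely the amount by which the tangent plane at $z_k$ underestimates $f$
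at the optimum. This is exactly what the usual analysis discards when it invokes
convexity. Once it is kept, the two terms cancel, and the rate for $z_k$, the inner
induction and the three separate arguments all become unnecessary. The resulting
theorem contains the original one and yields the smaller counts in
Table~\ref{tab:counts}.

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|l|c|c|}
\hline
Extra condition & \citet{HL16} & \textbf{this analysis}\\
\hline
$\nabla f(w^*)=0$ & $\scO(\frac{LD^2}{\epsilon})$
 & $\scO(\frac{LD^2}{\epsilon})$, condition not needed\\
$G$-Lipschitz & $\scO(\frac{LD^2}{\epsilon}+\frac{\sqrt L D^2G}{\epsilon^{1.5}})$
 & $\scO(\frac{LD^2}{\epsilon})$, condition not needed\\
strongly convex & $\scO(\mu^2\ln\frac{LD^2}{\epsilon})$
 & $\scO(\mu\ln\frac{LD^2}{\epsilon})$\\
\hline
\end{tabular}
\caption{Stochastic gradients used by STORC (notation as in
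Section~\ref{sec:prelim}). The bounds on exact gradients and linear optimizations
are unchanged.}
\label{tab:counts}
\end{table}

Section~\ref{sec:prelim} fixes notation, credits the ideas we use and states the
cancellation. Section~\ref{sec:SVRF} illustrates it by reproving the guarantee for
SVRF, and Section~\ref{sec:STORC} treats the main theorem. The three lemmas are
proved in Section~\ref{sec:proofs}.

\section{Preliminaries and Related Work}\label{sec:prelim}

The domain $\Omega\subset\R^d$ is convex and compact with Euclidean diameter
$D>0$. Fix a minimizer $w^*$ of $f$ over $\Omega$ and write
\[ \Delta(w)=f(w)-f(w^*), \qquad B(w,v)=f(w)-f(v)-\nabla f(v)^\top(w-v). \]
Define $B_i$ from $f_i$ in the same way, so that $B=\frac1n\sum_i B_i$. As in
\citet{HL16}, every $f_i$ is convex and $L$-smooth on $\R^d$, meaning that
$0\le B_i(w,v)\le\frac L2\|w-v\|^2$. If $B(w,v)\ge\frac\alpha2\|w-v\|^2$ on
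$\Omega$ for some $\alpha>0$, then $f$ is $\alpha$-strongly convex with condition
number $\mu=L/\alpha\ge1$. When strong convexity is not assumed we set
$\mu=\infty$.

We need three standard facts. First, for all $w,v\in\R^d$,
\begin{equation}\label{eq:coco}
\|\nabla f_i(w)-\nabla f_i(v)\|^2\le 2L\,B_i(w,v).
\end{equation}
Indeed, $h=B_i(\cdot,v)$ is nonnegative and $L$-smooth, so
$0\le h(w-\frac1L\nabla h(w))\le h(w)-\frac1{2L}\|\nabla h(w)\|^2$.
Second, the optimality condition $\nabla f(w^*)^\top(w-w^*)\ge0$ says that
\begin{equation}\label{eq:opt}
B(w,w^*)\le\Delta(w)\qquad\text{for } w\in\Omega .
\end{equation}
Third, both algorithms start at $w_0\in\argmin_{w\in\Omega}\nabla f(x)^\top w$ for
an arbitrary $x\in\Omega$. Smoothness, this choice and convexity give
\begin{equation}\label{eq:init}
\Delta(w_0)\le f(x)+\nabla f(x)^\top(w^*-x)-f(w^*)+\tfrac12LD^2\le\tfrac12LD^2 .
\end{equation}

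\subsection{Comparison with Earlier Analyses}

The simplest previous proof of the STORC theorem that we know is the original one.
It combines a variance bound with a potential argument of \citet{LZ16}, which goes
back to \citet{Lan12} and assumes that the variance decays at a prescribed rate.
It then verifies that assumption by an induction inside each epoch. In the first
two cases this uses two different bounds on $\|\nabla f(y_{k-1})\|$. In the third
it uses a three-term recurrence linking $z_k$ to $y_{k-1}$ and $y_{k-2}$, together
with a reverse Jensen inequality, and loses a factor of $\mu$. We use the same
potential and a shorter variance bound, both proved below, and the verification
step disappears.

Cancelling variance against a Bregman divergence is a known technique for methods
with exact proximal steps. \citet{AZ17} creates a suitable negative term by mixing
the snapshot into the iterates, and \citet{DES19} retain the term
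$B(y_{k-1},z_k)$. The closest precedent is \citet{RJS24}. Their one-step inequality
for an adaptive accelerated method retains $B(w^*,z_k)$, the term used here, and
their Theorem~5.3 depends on the variance at the minimizer in place of a uniform
variance bound. Our contribution is the observation that this device applies to
STORC as it stands and replaces the hard part of its analysis.

For unconstrained problems, \citet{Nit15} already combined acceleration, variance
reduction and linearly growing mini-batches, and obtained an epoch bound of the
same form as our Lemma~\ref{lem:epoch}. That proof relies on an additional
unconstrained gradient step, which STORC does not take. Among projection-free
methods, the algorithm of \citet{WGH21} uses $\tilde\scO(n+\sqrt{n/\epsilon})$
component gradients, or $\tilde\scO(n+\sqrt{n\mu})$ under strong convexity.
Its bound on linear optimizations is $\tilde\scO(1/\epsilon^2)$ or
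$\tilde\scO(n^2+n/\epsilon)$, depending on $\epsilon$, compared with
$\scO(1/\epsilon)$ for STORC.

\subsection{Variance-Reduced Gradients}

Given a snapshot $y$, the estimator of \citet{JZ13} and \citet{MZJ13} for
$\nabla f(z)$ is
\[ \tilde\nabla f(z;y)=\nabla f_i(z)-\nabla f_i(y)+\nabla f(y),
\qquad i \text{ uniform in }\{1,\dots,n\}. \]
It is unbiased, and we control its variance as follows.

\begin{lemma}\label{lem:var}
Fix $y,z\in\Omega$ and $k\ge1$. Let $\tilde\nabla$ be the mean of $m\ge32k$
independent copies of $\tilde\nabla f(z;y)$, and let
$\delta=\tilde\nabla-\nabla f(z)$. Then
\[ \frac{k^2}{2L}\,\E\|\delta\|^2-k\,B(w^*,z)\le\frac{k}{16}\,\Delta(y). \]
\end{lemma}

The right-hand side does not depend on $z$. The proof is the standard one
\citep{JZ13,XZ14}, except that \eqref{eq:coco} is applied to the pair $(w^*,z)$
where one usually takes $(z,w^*)$.

\section{Variance-Reduced Frank-Wolfe}\label{sec:SVRF}

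Throughout the rest of the paper, $\gamma_k=\frac2{k+1}$ and
$A_k=1+\dots+k=\frac{k(k+1)}2$, with $A_0=0$.

Epoch $t\ge1$ of SVRF starts from the snapshot $x_0=w_{t-1}$. For
$k=1,\dots,N_t$, it forms the mean $\tilde\nabla_k$ of $m_k$ fresh independent
copies of $\tilde\nabla f(x_{k-1};x_0)$ and sets
\[ v_k\in\argmin_{v\in\Omega}\tilde\nabla_k^\top v,\qquad
x_k=(1-\gamma_k)x_{k-1}+\gamma_kv_k . \]
The epoch returns $w_t=x_{N_t}$. Theorem~1 of \citet{HL16} is the case
$m_k=96(k+1)$ of the next statement, which is not needed for the main theorem.

\begin{theorem}\label{thm:SVRF}
If $N_t=2^{t+3}-2$ and $m_k\ge32k$, then SVRF satisfies
$\E\Delta(w_t)\le LD^2/2^{t+1}$ for all $t\ge0$.
\end{theorem}

The negative term that Lemma~\ref{lem:var} calls for comes from the following
deterministic inequality, which serves both algorithms.

\begin{lemma}\label{lem:step}
Let $x,x',y\in\Omega$ and $k\ge1$. Put $z=(1-\gamma_k)y+\gamma_kx$ and
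$y'=(1-\gamma_k)y+\gamma_kx'$. Then
\[ A_k\Delta(y')-A_{k-1}\Delta(y)\le
k\nabla f(z)^\top(x'-w^*)-k\,B(w^*,z)+L\|x'-x\|^2 . \]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:SVRF}]
Let $\delta_k=\tilde\nabla_k-\nabla f(x_{k-1})$. Since
$\tilde\nabla_k^\top(v_k-w^*)\le0$,
\[ k\nabla f(x_{k-1})^\top(v_k-w^*)\le kD\|\delta_k\|
\le\frac{k^2}{2L}\|\delta_k\|^2+\frac{LD^2}2 . \]
Apply Lemma~\ref{lem:step} with $x=y=z=x_{k-1}$ and $x'=v_k$, and then
Lemma~\ref{lem:var} conditionally on the past. This gives
\[ \E[A_k\Delta(x_k)-A_{k-1}\Delta(x_{k-1})]\le\tfrac32LD^2+\tfrac k{16}\E\Delta(x_0). \]
Sum over $k$ and divide by $A_{N_t}$ to get
$\E\Delta(w_t)\le\frac{3LD^2}{N_t+1}+\frac1{16}\E\Delta(w_{t-1})$.
As $N_t+1\ge7\cdot2^t$ and $\frac37+\frac1{16}<\frac12$, the claim follows from
\eqref{eq:init} by induction on $t$.
\end{proof}

\section{Variance-Reduced Conditional Gradient Sliding}\label{sec:STORC}

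Epoch $t\ge1$ of STORC starts from $x_0=y_0=w_{t-1}$ and computes $\nabla f(y_0)$.
It performs the following steps for $k=1,\dots,N_t$ and returns $w_t=y_{N_t}$.
\begin{enumerate}
\item Set $z_k=(1-\gamma_k)y_{k-1}+\gamma_kx_{k-1}$.
\item Let $\tilde\nabla_k$ be the mean of $m_{t,k}$ fresh independent copies of
$\tilde\nabla f(z_k;y_0)$.
\item Run Frank-Wolfe on
$x\mapsto\tilde\nabla_k^\top x+\frac{\beta_k}2\|x-x_{k-1}\|^2$ until it finds
$x_k\in\Omega$ whose duality gap satisfies
\begin{equation}\label{eq:gap}
\max_{x\in\Omega}\big(\tilde\nabla_k+\beta_k(x_k-x_{k-1})\big)^\top(x_k-x)\le\eta_{t,k}.
\end{equation}
\item Set $y_k=(1-\gamma_k)y_{k-1}+\gamma_kx_k$.
\end{enumerate}

\begin{theorem}\label{thm:STORC}
Run STORC with $\gamma_k=\frac2{k+1}$, $\beta_k=\frac{3L}k$ and
$\eta_{t,k}=\frac{2LD_t^2}{N_tk}$, where the numbers $D_t>0$ and the integers
$N_t,m_{t,k}$ satisfy
\begin{equation}\label{eq:params}
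D_t^2\ge D^2\min\Big\{1,\frac{\mu}{2^{t-1}}\Big\},\qquad
N_t\ge2^{\frac t2+2}\,\frac{D_t}{D},\qquad m_{t,k}\ge32k .
\end{equation}
Then $\E[f(w_t)-f(w^*)]\le LD^2/2^{t+1}$ for all $t\ge0$.
\end{theorem}

Theorem~2 of \citet{HL16} draws this conclusion in the following three settings
(with batch sizes rounded up).
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|c|c|c|}
\hline
Case & $D_t^2$ & $N_t$ & $m_{t,k}$\\
\hline
(a) $\nabla f(w^*)=0$ & $D^2$ & $\lceil2^{t/2+2}\rceil$ & $900N_t$\\
(b) $f$ is $G$-Lipschitz & $D^2$ & $\lceil2^{t/2+2}\rceil$
  & $700N_t+\frac{24N_tG(k+1)}{LD}$\\
(c) $f$ is strongly convex & $\mu D^2/2^{t-1}$ & $\lceil\sqrt{32\mu}\rceil$
  & $5600N_t\mu$\\
\hline
\end{tabular}
\end{center}
Every row has $N_t=\lceil2^{t/2+2}D_t/D\rceil$ and $m_{t,k}\ge700N_t\ge32k$, and so
satisfies \eqref{eq:params}. Theorem~\ref{thm:STORC} thus contains their theorem
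in full. The smallest admissible parameters give the counts in
Table~\ref{tab:counts}.

\begin{cor}\label{cor:counts}
Let $0<\epsilon\le LD^2/2$, and take $D_t$, $N_t$ and $m_{t,k}$ as small as
\eqref{eq:params} allows. Then STORC reaches expected error $\epsilon$ with
$\scO(\ln\frac{LD^2}\epsilon)$ exact gradients, $\scO(\frac{LD^2}\epsilon)$ linear
optimizations and
$\scO(\min\{\frac{LD^2}\epsilon,\,\mu\ln\frac{LD^2}\epsilon\})$ stochastic
gradients.
\end{cor}

\begin{proof}
It suffices to run $\lceil\log_2\frac{LD^2}\epsilon\rceil$ epochs. Epoch $t$ uses
one exact gradient and $\scO(N_t^2)$ stochastic gradients, where
$N_t^2=\scO(2^tD_t^2/D^2)=\scO(\min\{2^t,\mu\})$. On a $\beta$-smooth convex
function over $\Omega$, Frank-Wolfe finds a point with duality gap at most $\eta$
within $\scO(1+\beta D^2/\eta)$ linear optimizations \citep[Theorem~2]{Jag13}.
Since $D_t\le D$, each execution of Step~3 uses $\scO(N_tD^2/D_t^2)$ of them, and
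the epoch uses $\scO(2^t)$. Now sum over $t$.
\end{proof}

The theorem rests on a bound for a single epoch. This bound involves no hypothesis
on the variance or on the points $z_k$.

\begin{lemma}\label{lem:epoch}
With $\gamma_k,\beta_k,\eta_{t,k}$ as in Theorem~\ref{thm:STORC} and
$m_{t,k}\ge32k$, every epoch satisfies
\[ \E\Delta(w_t)\le\frac{3L\,\E\|w_{t-1}-w^*\|^2+4LD_t^2}{N_t(N_t+1)}
+\frac1{16}\,\E\Delta(w_{t-1}). \]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:STORC}]
For $t=0$ the claim is \eqref{eq:init}. Suppose that
$\E\Delta(w_{t-1})\le LD^2/2^t$. The quantity $\E\|w_{t-1}-w^*\|^2$ is always at
most $D^2$. Under strong convexity, \eqref{eq:opt} shows that it is also at most
$\frac2\alpha\E\Delta(w_{t-1})\le\mu D^2/2^{t-1}$. Hence it is at most $D_t^2$,
and Lemma~\ref{lem:epoch} together with \eqref{eq:params} gives
\[ \E\Delta(w_t)\le\frac{7LD_t^2}{N_t^2}+\frac{LD^2}{2^{t+4}}
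\le\frac{7LD^2}{2^{t+4}}+\frac{LD^2}{2^{t+4}}=\frac{LD^2}{2^{t+1}}. \qedhere \]
\end{proof}

\section{Deferred Proofs}\label{sec:proofs}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:var}}]
Averaging $m$ independent copies divides the variance by $m$, and the variance of
$\nabla f_i(z)-\nabla f_i(y)$ is at most its second moment. So by \eqref{eq:coco}
and \eqref{eq:opt},
\begin{align*}
m\,\E\|\delta\|^2
&\le2\,\E\|\nabla f_i(w^*)-\nabla f_i(z)\|^2+2\,\E\|\nabla f_i(y)-\nabla f_i(w^*)\|^2\\
&\le4L\big(B(w^*,z)+\Delta(y)\big).
\end{align*}
With $m\ge32k$ this gives
$\frac{k^2}{2L}\E\|\delta\|^2\le\frac k{16}\big(B(w^*,z)+\Delta(y)\big)$, which
suffices because $B\ge0$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:step}}]
Let $\ell(u)=f(z)+\nabla f(z)^\top(u-z)$. We have $y'-z=\gamma_k(x'-x)$,
$A_k\gamma_k=k$ and $A_k\gamma_k^2\le2$. Since $f$ is $L$-smooth and $\ell$ is
affine,
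\[ A_kf(y')\le A_k\ell(y')+L\|x'-x\|^2=A_{k-1}\ell(y)+k\,\ell(x')+L\|x'-x\|^2 . \]
Now use $\ell(y)\le f(y)$ and the identity
$\ell(x')=f(w^*)-B(w^*,z)+\nabla f(z)^\top(x'-w^*)$, and subtract
$A_kf(w^*)=(A_{k-1}+k)f(w^*)$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:epoch}}]
Put $\delta_k=\tilde\nabla_k-\nabla f(z_k)$ and
\[ \Phi_k=A_k\Delta(y_k)+\tfrac{3L}2\|x_k-w^*\|^2 . \]
Taking $x=w^*$ in \eqref{eq:gap} and multiplying by $k$ gives
\begin{align*}
k\tilde\nabla_k^\top(x_k-w^*)
&\le k\eta_{t,k}+3L(x_k-x_{k-1})^\top(w^*-x_k)\\
&=k\eta_{t,k}+\tfrac{3L}2\big(\|x_{k-1}-w^*\|^2-\|x_k-w^*\|^2-\|x_k-x_{k-1}\|^2\big).
\end{align*}
Insert this into Lemma~\ref{lem:step}, applied with
$(x,x',y)=(x_{k-1},x_k,y_{k-1})$ and $\nabla f(z_k)=\tilde\nabla_k-\delta_k$:
\begin{align*}
\Phi_k-\Phi_{k-1}
&\le k\eta_{t,k}+k\delta_k^\top(w^*-x_k)-\tfrac L2\|x_k-x_{k-1}\|^2-k\,B(w^*,z_k)\\
&\le k\eta_{t,k}+k\delta_k^\top(w^*-x_{k-1})
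+\Big[\tfrac{k^2}{2L}\|\delta_k\|^2-k\,B(w^*,z_k)\Big].
\end{align*}
The second line uses
$k\delta_k^\top(x_{k-1}-x_k)\le\frac{k^2}{2L}\|\delta_k\|^2+\frac L2\|x_k-x_{k-1}\|^2$.
Condition on all samples drawn before the current mini-batch, which fixes
$x_{k-1}$, $z_k$ and $y_0$. The inner product then has mean zero, and by
Lemma~\ref{lem:var} the bracket has mean at most $\frac k{16}\Delta(y_0)$.
Therefore
\[ \E[\Phi_k-\Phi_{k-1}]\le\frac{2LD_t^2}{N_t}+\frac k{16}\,\E\Delta(y_0). \]
Summing over $k=1,\dots,N_t$, and recalling that $A_0=0$ and $x_0=y_0=w_{t-1}$, we
obtain
\[ A_{N_t}\E\Delta(w_t)\le\E\Phi_{N_t}\le
\tfrac{3L}2\,\E\|w_{t-1}-w^*\|^2+2LD_t^2+\tfrac1{16}A_{N_t}\E\Delta(w_{t-1}). \]
Divide by $A_{N_t}=N_t(N_t+1)/2$.
\end{proof}

\section{Conclusion and Remaining Questions}

Both convergence theorems of \citet{HL16} follow from one cancellation, for which
a mini-batch of size $32k$ at step $k$ is enough. Corollary~\ref{cor:counts}
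answers the first of their two closing questions: STORC needs only
$\scO(\mu\ln\frac1\epsilon)$ stochastic gradients under strong convexity. Our
argument does not address their second question, on reducing the number of linear
optimizations to $\scO(\ln\frac1\epsilon)$. We also do not know whether an equally
simple method can attain the gradient counts of \citet{WGH21} with only
$\scO(\frac{LD^2}\epsilon)$ linear optimizations.

\end{document}
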